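# The Communication Threshold of Projection-free Distributed Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In projection-free distributed online learning, each of $n$ learners performs one linear optimization step per round. Over $T$ rounds, the D-BOCG algorithm of Wan et al. (2022) attains $O(T^{3/4})$ regret for convex losses with $\sqrt T$ communication rounds. We determine how much communication is needed to do better: in dimension $d$, the threshold is $\max\{\sqrt T,\sqrt d\}$ rounds, up to logarithmic factors. With $C$ communication rounds on a network of constant diameter and size $n\ge C$, our algorithm has regret $\tilde O(nT/\sqrt C+nT^{3/4}(\sqrt d/C)^{1/4})$. Conversely, if $C\le\sqrt d$, every randomized algorithm suffers $\tilde\Omega(nT^{3/4})$ regret, even when it may also perform $\sqrt T$ exact projections. This answers a question of Wan et al. in the negative. In high dimension, the same threshold $\sqrt d$ governs the $T^{2/3}$ rate for strongly convex losses. The upper bound rests on a sampling theorem: if $V$ is convex and $\Lambda$-Lipschitz, the density proportional to $e^{-V(x)-\|x\|^2/2}$ can be sampled to high accuracy with a number of first-order queries that is nearly linear in $\Lambda$ and independent of the dimension.

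## 1 Introduction

Over many decision sets, a linear function is much cheaper to optimize than a projection is to compute. Online conditional gradient (Hazan and Kale, 2012) uses one linear optimization step per round and has $O(T^{3/4})$ regret. Zhang et al. (2017) carried it to networks. Wan et al. (2022) then showed that $\sqrt T$ communication rounds suffice for this rate, and that $C$ rounds force regret $\Omega(nT/\sqrt C)$.

These results settle the problem for $C\le\sqrt T$, but leave two questions. First, what does further communication buy? The rate $T^{3/4}$ is optimal for a single learner (Aggarwal, 2026; Weibel et al., 2026). A network makes $n$ times as many oracle calls, but they are simultaneous and can be combined only $C$ times. Second, as Wan et al. (2022) ask in their conclusion, can a few projections improve the regret?

We show that the minimax expected regret $\mathcal R$ for convex losses, on a network of constant diameter with $n\ge\max\{2,C\}$, satisfies

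$$
\tilde\Omega\Big(\frac T{\sqrt C}+T^{3/4}\min\Big\{1,\frac{\sqrt d}C\Big\}^{1/2}\Big)\le\frac{\mathcal R}n\le\tilde O\Big(\frac T{\sqrt C}+T^{3/4}\min\Big\{1,\frac{\sqrt d}C\Big\}^{1/4}\Big).\tag{1}
$$

Thus the regret is polynomially below $T^{3/4}$ exactly when $C$ is polynomially above $\max\{\sqrt T,\sqrt d\}$. Between $\sqrt T$ and $\sqrt d$, extra communication is useless. The two sides of (1) match whenever $C\le\max\{\sqrt d,T/\sqrt d\}$. For larger $C$, we do not determine the exponent.

Our algorithm keeps the blocks of D-BOCG and changes the work inside them in three ways.

- It uses a regularizer whose conjugate is $1/\Lambda$-smooth. The gradient of the conjugate is the mean oracle answer at a random query whose law is log-concave.
- Between communications, each learner spends its oracle calls on drawing one such query. Our sampler needs $\tilde O(\Lambda)$ calls. A quadratic dependence on $\Lambda$ would not reach the threshold.
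- The learners average their answers and take one accelerated gradient step on a dual problem.

Our lower bound allows arbitrary local computation, messages of any size, and $P$ projections. For $d\ge C^2$ and constant diameter, it yields the minimax regret $\tilde\Theta(nT/\sqrt{\min\{C,\sqrt T+P\}})$, which answers the second question.

## 2 Related Work

### 2.1 Projection-free Algorithms for OCO

In online convex optimization (OCO), strong convexity improves the projection-free rate to $O(T^{2/3})$ (Kretzu and Garber, 2021; Wan and Zhang, 2021). For convex losses and $m$ *sequential* calls per round, the dimension-free minimax regret is $\Theta(\sqrt T+T^{3/4}m^{-1/4})$ (Aggarwal, 2026; Weibel et al., 2026). Applied to a network with $m=n$, this bound ignores communication and reduces to $\sqrt T$ once $n\ge T$.

### 2.2 Projection-free Algorithms for the Distributed OCO

Wan et al. (2024) improved the dependence of D-BOCG and of its lower bounds on the network, without changing the rates in $T$. Wang et al. (2023) obtained $O(T^{2/3})$ regret for smooth losses. We do not assume smoothness.

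Offline, Dubois-Taine et al. (2022) accelerated conditional gradient by averaging answers to randomly perturbed queries, and our outer loop follows their dual approach. Their method, like those of Bubeck et al. (2019) and Carmon et al. (2023) for parallel convex optimization, issues one non-adaptive batch between synchronizations. Our learners query adaptively between synchronizations, as in the intermittent communication model of Woodworth et al. (2018).

### 2.3 Log-concave Sampling

Gopi et al. (2022) sample the densities considered here with $\tilde O(\Lambda^2)$ function evaluations. Our sampler also uses subgradients, and is related to velocity-jump processes (Bouchard-Côté et al., 2018; Monmarché et al., 2023). The idea of obtaining accelerated entropy decay by differentiating the Wasserstein distance twice is due to Lu (2026). Mitra et al. (2026) give a version for exact Hamiltonian flow with a random duration. We need a discrete version for nonsmooth potentials, in which most steps make no query.

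## 3 Preliminaries

### 3.1 Definitions

The $n\ge2$ learners are the nodes of a connected graph of diameter $D$. A set of at most $C$ communication rounds is fixed in advance, where $1\le C\le T$. In round $t$, learner $i$:

1. makes at most one call to an oracle $\mathrm{LO}(q)\in\arg\max_{x\in\mathcal K}\langle q,x\rangle$;
2. plays $x_i(t)\in\mathcal K$ and observes a loss $f_{t,i}$;
3. exchanges messages with its neighbors, if $t$ is a communication round.

The network may also perform $P$ Euclidean projections onto $\mathcal K$ in total, at any times. Unless stated otherwise, $P=0$. The regret of learner $i$ is

$$R_{T,i}=\sum_{t=1}^T\sum_{j=1}^nf_{t,j}(x_i(t))-\min_{x\in\mathcal K}\sum_{t=1}^T\sum_{j=1}^nf_{t,j}(x).$$

Let $\ell=\lceil10\ln(2ndT)\rceil$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\ell$ and the constants $G,R,\alpha$ below. We write $\gamma$ for the standard Gaussian, $\mathsf H$ for differential entropy, $I$ for mutual information, and $W_2$ for the Wasserstein distance. Inside $\mathrm{KL}$ and $W_2$, a random variable stands for its law.

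### 3.2 Assumptions

**Assumption 1.** The set $\mathcal K\subseteq\mathbb R^d$ is compact and convex, contains $0$, and lies in the ball of radius $R$ around $0$. The learners access it only through the oracles, and $\mathrm{LO}$ is a fixed measurable map. An algorithm must be feasible almost surely for every such set, oracle, and loss sequence.

**Assumption 2.** On that ball, each $f_{t,i}$ is $\alpha$-strongly convex with subgradients of norm at most $G$, where $0\le\alpha\le G/R$.

We will use the following known bounds. They are proved with random losses, and so cover randomized algorithms.

**Lemma 1** (Theorems 3 and 4 of Wan et al., 2022). *Even if $\mathcal K$ is a known cube, the worst-case value of $\mathbb ER_{T,1}$ is at least $nRGT/(2\sqrt{2(C+1)})$ for $\alpha=0$, and at least $\alpha nR^2T/(8(C+1))$ for $\alpha>0$ and $G=2\alpha R$.*

### 3.3 Algorithmic Ingredients

Here and in Section 4, we rescale so that $G=R=1$. The support function $h(q)=\langle q,\mathrm{LO}(q)\rangle$ is convex and 1-Lipschitz, with subgradient $\mathrm{LO}(q)$. For $\Lambda\ge1$, define

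$$\Phi(c)=-\frac1\Lambda\ln\mathbb E_{Z\sim\gamma}e^{-\Lambda h(c+Z)},\qquad\pi_c(x)\propto e^{-\Lambda h(c+x)-\|x\|^2/2}.$$

This type of smoothing is known as local entropy (Chaudhari et al., 2017). Let $\psi$ be the convex conjugate of $\Phi$.

**Lemma 2.** *The function $\Phi$ is convex and $1/\Lambda$-smooth, and $\nabla\Phi(c)=\mathbb E_{x\sim\pi_c}\mathrm{LO}(c+x)$. Moreover, $-\sqrt d\le\psi\le\Lambda/2$ on $\mathcal K$, and $\psi=\infty$ elsewhere.*

*Proof.* Convexity follows from Prékopa's theorem. Up to a constant,

$$\tfrac12\|c\|^2-\Lambda\Phi(c)=\ln\int e^{\langle c,q\rangle-\Lambda h(q)-\|q\|^2/2}\,dq.$$

The right side is convex, which gives smoothness. Differentiating under the expectation gives the gradient. Jensen's inequality gives $\Phi\le h+\sqrt d$, and $h(c+Z)\ge h(c)+\langle\mathrm{LO}(c),Z\rangle$ gives $\Phi\ge h-\Lambda/2$. Taking conjugates completes the proof. ∎

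The second ingredient is our sampler, which is analyzed in Section 6.

**Theorem 1.** *Let $V:\mathbb R^d\to\mathbb R$ be convex and $\Lambda$-Lipschitz, with $\Lambda\ge1$, and let $0<\zeta\le1/2$. There is an algorithm that queries the value and a subgradient of $V$ at $O(\Lambda\ln^3(2\Lambda/\zeta))$ points, and whose output is within total variation distance $\zeta$ of $\pi\propto e^{-V(x)-\|x\|^2/2}$.*

Take $\zeta=e^{-\ell}$ and $\Lambda\le\sqrt d$. A learner can then draw an approximate sample $x$ from $\pi_c$ and compute $\mathrm{LO}(c+x)$ with at most $c_1\Lambda\ell^3$ calls, for an absolute constant $c_1$.

## 4 Distributed Block Follow-the-Sampled-Leader (D-BFSL)

### 4.1 The Algorithm

We divide time into *phases* of $\tau$ rounds, where

$$\tau=\max\{\lceil2DT/C\rceil,\,4D,\,\lceil2c_1\ell^3\rceil\},\qquad\Lambda=\min\{\sqrt d,\ \tau/(2c_1\ell^3)\}.$$

In the last $2D$ rounds of a phase, the learners compute the average of one vector each along a breadth-first tree and broadcast it. This takes at most $C$ communication rounds overall, with $O(d)$ numbers per message.

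In one phase, the network can execute the following operation $\mathrm{Avg}(c)$. Each learner independently samples $x$ from $\pi_c$ by Theorem 1, and the answers $\mathrm{LO}(c+x)$ are averaged. The result always lies in $\mathcal K$.

A *block* consists of $Q+2$ phases. Put $K=(Q+2)\tau$ and $B=\lfloor T/K\rfloor$. All learners play the same point $x_m$ in block $m$, and $g_m$ denotes the average of the $nK$ subgradients observed there. Given $\mu\ge1$, set

$$\rho=\frac\mu{\sqrt d},\qquad\mu_m=\mu+\alpha(m-1),\qquad z_m=\frac1{\mu_m}\sum_{j<m}(\alpha x_j-g_j).$$

During block $m$, the network approximates the regularized leader

$$y_m=\arg\min_x\Big\{\frac{\mu_m}2\|x-z_m\|^2+\rho\psi(x)\Big\}.$$

**Algorithm 1 (D-BFSL).** Set $x_1=0$. For $m=1,\dots,B$, play $x_m$ throughout block $m$ while doing the following.

1. Use one phase to compute $z_m$. Set $\sigma=\rho/\mu_m$, $\beta=\sigma+1/\Lambda$, $\theta=\sqrt{\sigma/\beta}$, and $c=w=0$.
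2. In each of the next $Q$ phases, compute $u=(c+\theta w)/(1+\theta)$ and $\hat g=\mathrm{Avg}(u)+\sigma u-z_m$, and update
$$c\leftarrow u-\hat g/\beta,\qquad w\leftarrow(1-\theta)w+\theta u-\theta\hat g/\sigma.$$
3. In the last phase, set $x_{m+1}=\mathrm{Avg}(c)$.

In the remaining $T-BK$ rounds, play $0$.

### 4.2 Theoretical Guarantees

**Theorem 2.** *Under Assumptions 1 and 2, if $K\le T$ and $Q^2\ge2\ell^2\mu_B\sqrt d/(\mu\Lambda)$, then for every $i$, even against an adaptive adversary,*

$$\mathbb ER_{T,i}\le nK\Big(4+2\mu+\sum_{m=1}^B\frac{36}{\mu_m}\Big)+12T\sqrt{nQ}.$$

**Corollary 1.** *For $\alpha=0$ and $n\ge C$, suitable $Q$ and $\mu$ give*

$$\mathbb ER_{T,i}=\tilde O\Big(nT\sqrt{D/C}+nT^{3/4}(D\sqrt d/C)^{1/4}\Big).$$

**Corollary 2.** *For $\alpha>0$ and $n\ge C^2$, suitable $Q$ and $\mu$ give*

$$\mathbb ER_{T,i}=\tilde O\Big(nT(D/C)^{2/3}+nT^{2/3}(D\sqrt d/C)^{1/3}\Big).$$

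**Remark 1.** For constant $D$, Corollary 1 matches Lemma 1 for all $C\le T/\sqrt d$, whereas D-BOCG matches it for $C\le\sqrt T$. The linear cost in Theorem 1 is essential to our argument. With a sampler of cost $\Lambda^2$, the same proof would beat $T^{3/4}$ only for $C>(dT)^{1/3}$.

### 4.3 Analysis

#### 4.3.1 Proof of Theorem 2

Let $\tilde f_m(x)=\langle g_m,x\rangle+\frac\alpha2\|x-x_m\|^2$, which is 3-Lipschitz on $\mathcal K$. The regret in block $m$ against a point $x$ is at most $nK(\tilde f_m(x_m)-\tilde f_m(x))$.

The point $y_m$ minimizes the $\mu_m$-strongly convex function $\sum_{j<m}\tilde f_j+\frac\mu2\|\cdot\|^2+\rho\psi$. Hence

$$\tfrac12\mu_{m+1}\|y_m-y_{m+1}\|^2\le\tilde f_m(y_m)-\tilde f_m(y_{m+1}),$$

and so $\|y_m-y_{m+1}\|\le6/\mu_{m+1}$. By Lemma 2 and $\Lambda\le\sqrt d$, the regularizer varies by at most $2\mu$ on $\mathcal K$. The be-the-leader inequality (Shalev-Shwartz, 2011, Lemma 2.3) therefore gives $\sum_m(\tilde f_m(y_{m+1})-\tilde f_m(x))\le2\mu$.

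For $m\ge2$, we have $\|x_m-y_{m+1}\|\le\|x_m-y_{m-1}\|+12/\mu_m$. Also $\|x_1-y_2\|\le1$, and the rounds after block $B$ cost at most $nK$. Thus

$$R_{T,i}\le nK\Big(4+2\mu+\sum_{m=1}^B\frac{36}{\mu_m}+3\sum_{m=1}^B\|x_{m+1}-y_m\|\Big).\tag{2}$$

It remains to show that $\mathbb E\|x_{m+1}-y_m\|\le4\sqrt{Q/n}$. Condition on the history before block $m$. The function

$$F(c)=\Phi(c)+\tfrac\sigma2\|c\|^2-\langle z_m,c\rangle$$

is $\sigma$-strongly convex and $\beta$-smooth. Its minimizer satisfies $\nabla\Phi(c^*)=z_m-\sigma c^*$. Since $c^*\in\partial\psi(\nabla\Phi(c^*))$, this is the optimality condition for $y_m=\nabla\Phi(c^*)$.

Suppose first that all samples are exact. Then $\hat g$ is an unbiased estimate of $g=\nabla F(u)$ with variance at most $1/n$. Write $c^+,w^+$ for the updated points. Smoothness, convexity of the squared norm, and the identity $\theta(w-u)=u-c$ give

$$\mathbb EF(c^+)\le F(u)-\frac{\|g\|^2}{2\beta}+\frac1{2\beta n},$$

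$$
\begin{aligned}
\tfrac\sigma2\mathbb E\|w^+-c^*\|^2\le{}&(1-\theta)\tfrac\sigma2\|w-c^*\|^2+\theta\tfrac\sigma2\|u-c^*\|^2\\
&-\langle g,(1-\theta)(u-c)+\theta(u-c^*)\rangle+\frac{\|g\|^2}{2\beta}+\frac1{2\beta n}.
\end{aligned}
$$

Add these two inequalities. Bound $F(u)$ by $F(c)+\langle g,u-c\rangle$ with weight $1-\theta$, and by $F(c^*)+\langle g,u-c^*\rangle-\frac\sigma2\|u-c^*\|^2$ with weight $\theta$. The potential $E=F(c)-F(c^*)+\frac\sigma2\|w-c^*\|^2$ then satisfies

$$\mathbb EE^+\le(1-\theta)E+1/(\beta n).$$

Initially $E\le\beta\|c^*\|^2\le9\beta T^2/\sigma^2$. The condition on $Q$ implies $\theta Q\ge\ell$, and hence $1/\theta\le Q\le T$. At the final point $c$, smoothness and convexity of $\Phi$ give

$$\mathbb E\|\nabla\Phi(c)-y_m\|^2\le2\beta\,\mathbb E[F(c)-F(c^*)]\le18T^6e^{-\ell}+\frac{2Q}n\le\frac{3Q}n.$$

The last averaging adds at most $1/\sqrt n$ to the expected distance. Finally, the actual samples can be coupled with exact ones except with probability $nTe^{-\ell}$. This adds at most $2nTe^{-\ell}\le1/\sqrt n$, which proves the claim. ∎

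#### 4.3.2 Proof of Corollaries 1 and 2

Note that $\tau=\tilde O(DT/C)$, $C\tau\ge T$, and $\sqrt d/\Lambda=\tilde O(1+\sqrt d/\tau)$.

For $\alpha=0$, take $Q=\lceil\ell(2\sqrt d/\Lambda)^{1/2}\rceil$ and $\mu=\sqrt{T/K}$. Then $K=\tilde O(\tau+d^{1/4}\sqrt\tau)$. Since $n\tau\ge T$, Theorem 2 gives regret $O(n\sqrt{KT})$.

For $\alpha>0$, take $Q=\lceil(2\ell^2T\sqrt d/(\tau\Lambda))^{1/3}\rceil$ and $\mu=1$. The condition on $Q$ holds because $\mu_B\le T/(Q\tau)$. We have $K=\tilde O(\tau+(\tau^2T)^{1/3}+(\tau T\sqrt d)^{1/3})$. Since $n\tau^2\ge T^2$, Theorem 2 gives regret $\tilde O(nK)$.

If $K>T$, both claims follow from the bound $nT$ for always playing $0$. ∎

**Remark 2.** Inequality (2) also holds with the indicator function of $\mathcal K$ in place of $\rho\psi$, in which case $y_m$ is the projection of $z_m$. Running $K/2$ conditional gradient steps gives $\|x_{m+1}-y_m\|=O(K^{-1/2})$ (Jaggi, 2013), which is essentially D-BOCG. One projection per block gives error zero and needs $K\ge T/P$. Tuning $K\ge2\tau$ and taking the better option yields, for constant $D$ and any $n$,

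$$\tilde O\Big(\frac{nT}{\sqrt{\min\{C,\sqrt T+P\}}}\Big)\ \ (\alpha=0),\qquad\tilde O\Big(\frac{nT}{\min\{C,T^{1/3}+P\}}\Big)\ \ (\alpha>0).\tag{3}$$

Together with Corollary 1, this proves the right side of (1).

## 5 Lower Bounds

One construction covers both kinds of losses. We take $R=2$, $G=4$, and $\alpha\in\{0,1\}$.

**Theorem 3.** *Let $B$ be a positive integer with $32P\le B\le T$. Put $\epsilon=B^{-1/2}$ if $\alpha=0$, and $\epsilon=1/B$ if $\alpha=1$. Suppose that*

$$B/\epsilon^2\ge\max\{16\ell T,\ (64\ell C)^2T/d\},\qquad d\epsilon^2B\ge(256\ell)^2T.$$

*For every graph and communication schedule, there is a distribution over sets, oracles, and oblivious losses under which every algorithm has $\mathbb ER_{T,i}\ge3n\epsilon T/16$ for all $i$ simultaneously.*

We start from a hidden chain of shrinking vertices with private coordinates, as in Weibel et al. (2026). We group the vertices into links that are too large for one learner to exhaust between two communications. Later links are hidden behind a large truncated ball, which plays the role of the wall function of Bubeck et al. (2019).

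*Proof.* **The instance.** Split the horizon into $B$ nonempty blocks of length at most $K=\lceil T/B\rceil$. Cut the blocks after every communication round, obtaining at most $C+B$ intervals. Create an *ordinary link* for each interval and a *closing link* at the end of each block. Number the links chronologically by $r=1,\dots,\Gamma$, where $\Gamma\le C+2B$, and let $k(r)$ be the block of link $r$. Set

$$M=8\ell K,\qquad J=\epsilon\sqrt M,\qquad\delta=2\sqrt{\ell/d},\qquad\lambda_r=1-\frac r{2\Gamma}.$$

Since $M\le16\ell T/B$ and $\epsilon^2B\le1$, the hypotheses imply

$$J\le1,\qquad\delta\sqrt M\le\frac\epsilon{32},\qquad\delta J\Gamma\le\frac18+\frac1{16}<\frac14.\tag{4}$$

Draw a uniformly random orthonormal family consisting of $g_1,\dots,g_B$ and, for each ordinary link $r$ with interval $I_r$, an ordered set $U_r$ of $8\ell|I_r|$ vectors. The family has at most $d/2$ members. Give each $u\in U_r$ an independent uniform sign $\omega_u$.

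Let $s_k=\epsilon(g_1+\dots+g_k)$. An ordinary link $r$ has the vertices $\lambda_rs_{k(r)}+J\omega_uu$ for $u\in U_r$. A closing link has the single vertex $\lambda_rs_{k(r)}$. Let $\mathcal A_r$ consist of $g_1,\dots,g_{k(r)}$ and all $U_{r'}$ with $r'\le r$, and define

$$
\begin{aligned}
\mathcal W_r&=\{w:\|w\|\le1,\ |\langle w,a\rangle|\le\delta\text{ for all }a\in\mathcal A_r\},\\
\mathcal K_r&=\operatorname{conv}\big(\mathcal W_r\cup\{\text{vertices of links }1,\dots,r\}\big).
\end{aligned}
$$

The oracle of $\mathcal K_r$ returns the first maximizer in the following list: the minimum-norm maximizer over $\mathcal W_r$, and then the vertices in order. The decision set is $\mathcal K=\mathcal K_\Gamma$.

In each round of $I_r$, every learner receives the loss

$$f(x)=-\langle g_{k(r)},x\rangle+\|\Pi_rx\|+\tfrac\alpha2\|x\|^2,$$

where $\Pi_r$ projects onto the span of the sets $U_{r'}$ with $r'\le r$ and $k(r')=k(r)$. Assumptions 1 and 2 hold. The loss depends only on $\mathcal A_r$, and not on the signs.

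**Typical queries.** Let $\Pi_r^\perp$ project onto $\mathcal A_r^\perp$. Call a vector $q$ *$r$-typical* if $|\langle q,a\rangle|\le\delta\|\Pi_r^\perp q\|$ for all $a\in\mathcal A_\Gamma\setminus\mathcal A_r$. For such $q$, put $A=\langle q,s_{k(r)}\rangle$ and $A'=\|\Pi_r^\perp q\|$. By (4), every vertex $v$ of a link $r'>r$ satisfies

$$\langle q,v\rangle\le\lambda_{r'}A+2\delta J(r'-r)A'\le\lambda_{r'}A+(\lambda_r-\lambda_{r'})A'\le\max\{\lambda_rA,A'\}.\tag{5}$$

Also, the maximum of $\langle q,\cdot\rangle$ over $\mathcal W_r$ is at least $A'$. This has two consequences.

(a) Suppose that $q$ and its minimum-norm maximizer $w$ over $\mathcal W_r$ are $r$-typical, and that some vertex of link $r$ has value at least $\lambda_rA$. Then $w\in\mathcal W_\Gamma\subseteq\mathcal W_r$. By (5), the oracles of $\mathcal K_r$ and $\mathcal K$ agree at $q$.

(b) Suppose that $r$ is a closing link, that $p$ is the projection of $z$ onto $\mathcal K_r$, and that $p$ and $z-p$ are $r$-typical. Write $p$ as a convex combination of vertices and a point $w\in\mathcal W_r$. If $w$ has positive weight, then $\Pi_r^\perp w$ is a multiple of $\Pi_r^\perp p$, so $w\in\mathcal W_\Gamma$. Hence $p\in\mathcal K$. By (5), $\langle z-p,x-p\rangle\le0$ for all $x\in\mathcal K$, so $p$ is also the projection of $z$ onto $\mathcal K$.

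**A simulated run.** Order all calls chronologically, breaking ties by learner. During $I_r$, answer from $\mathcal K_r$, with one exception: from the first projection in a block to the end of that block, answer from the set of its closing link.

The event that a given call is answered from $\mathcal K_r$ depends only on the algorithm's seed, the signs, and $\mathcal A_r$. On that event, so do the two vectors whose typicality is required in (a) or (b). Given these data, each remaining vector of the family is uniform on the unit sphere of a space of dimension at least $d/2$. It therefore violates the typicality of a given vector with probability at most $2e^{-d\delta^2/4}=2e^{-\ell}$.

The vertex condition in (a) always holds for closing links. Fix an ordinary link $r$ and a learner $i$. Condition on the seed, the orthonormal family, and the signs of earlier links, and suppose that the block has had no projection before $I_r$. Learner $i$ receives no message before the end of $I_r$. Its queries answered from $\mathcal K_r$ are thus a prefix of those it would make alone against $\mathcal K_r$ before its first projection. There are at most $|I_r|$ such queries.

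For each such query $q$, uncover the still unknown signs of $U_r$ in decreasing order of $|\langle q,u\rangle|$, breaking ties by the order of $U_r$. Stop at the first *success*, meaning $\omega_u\langle q,u\rangle\ge0$. The uncovered signs determine the oracle's answer, so each new sign is a success with conditional probability at least $1/2$. The vertex condition can fail only if all $8\ell|I_r|$ signs produce fewer than $|I_r|$ successes. By Hoeffding's inequality, this has probability at most $e^{-\ell}$.

By a union bound, all conditions of (a) and (b) hold except with probability $5ndTe^{-\ell}\le1/16$. When they hold, the simulated run is the actual run.

**The regret.** Suppose that these conditions hold, and consider an interval $I_r$ in a block without projections. All answers up to its end lie in

$$\mathcal K'_r=\operatorname{conv}\big(\mathcal W_\Gamma\cup\{\text{vertices of links }1,\dots,r\}\big)\subseteq\mathcal K.$$

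We use the feasibility argument of Aggarwal (2026). Equip $\mathcal K'_r$ with an oracle that copies the answer of $\mathcal K$ whenever that answer lies in $\mathcal K'_r$. With the same losses, the run on this instance is identical through $I_r$. By Assumption 1, the decisions in $I_r$ almost surely lie in $\mathcal K'_r$.

The loss is at least the linear function

$$-\langle g_{k(r)},x\rangle+M^{-1/2}\sum_u\omega_u\langle u,x\rangle,$$

where $u$ ranges over the at most $M$ vectors defining $\Pi_r$. This function is nonnegative at the vertices of links $1,\dots,r$, and is at least $-2\delta\sqrt M\ge-\epsilon/16$ on $\mathcal W_\Gamma$. Each of these decisions therefore has loss at least $-\epsilon/16$.

In every other case, feasibility ensures a loss of at least $-\epsilon$. Blocks with a projection contain at most $PK\le T/16$ rounds, and the failure probability is at most $1/16$. The expected sum of $f(x_i(t))$ is thus at least $-3\epsilon T/16$. The vertex $s_B/2$ has loss $-\epsilon/2+\alpha\epsilon^2B/8\le-3\epsilon/8$ in every round. Subtracting and multiplying by $n$ completes the proof. ∎

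### 5.1 Convex Losses

**Corollary 3.** *For $\alpha=0$, every algorithm has worst-case expected regret*

$$\tilde\Omega\Big(nT\Big/\sqrt{\min\{C,\ P+\sqrt T(1+C/\sqrt d)\}}\Big).$$

*Proof.* Take $B=\lceil\max\{4\sqrt{\ell T},\,64\ell C\sqrt{T/d},\,32P\}\rceil$. If $B\le T$ and $d\ge(256\ell)^2T$, combine Theorem 3 with Lemma 1. Otherwise $B\ge C/4$, and Lemma 1 alone suffices. ∎

Setting $P=0$ gives the left side of (1).

### 5.2 Strongly Convex Losses

**Corollary 4.** *Let $\alpha=1$ and $B=\lceil\max\{(16\ell T)^{1/3},\,((64\ell C)^2T/d)^{1/3},\,32P\}\rceil$. If $d\ge(256\ell)^2TB$, every algorithm has worst-case expected regret $\Omega(nT/\min\{C,B\})$.*

*Proof.* Combine Theorem 3 with Lemma 1 if $B\le T$, and use Lemma 1 otherwise. ∎

In particular, suppose that $P=0$ and that $d$ exceeds $T^{4/3}$ by a sufficiently large polylogarithmic factor. Then $C\le\sqrt d$ forces regret $\tilde\Omega(nT^{2/3})$. For constant $D$ and $n\ge C^2$, Corollary 2 improves this rate polynomially as soon as $C$ is polynomially larger than $\sqrt d$.

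### 5.3 Discussions

Corollary 3 matches (3) whenever $d\ge C^2$. Corollary 4 does the same when its dimension condition also holds. In these regimes, mixing projections with linear optimization gains at most logarithmic factors over using the better of the two alone. A polynomial improvement on D-BOCG requires polynomially more than $\sqrt T$ projections for convex losses, and polynomially more than $T^{1/3}$ for strongly convex losses.

## 6 Sampling with Nearly Linear Query Complexity

This section proves Theorem 1.

### 6.1 The Algorithm

We simulate a particle that moves above the graph of $V/\Lambda$ under gravity, and is pushed back when it falls below the graph. Gravity requires no queries. The push is applied only at rare random steps, by a rule that produces almost no relative entropy.

For $p=(x,r)\in\mathbb R^{d+1}$ and $s\ge0$, let

$$a(p)=V(x)-\Lambda r,\qquad U_s(p)=\tfrac12\|x\|^2+\Lambda r+s\,a(p)_+.$$

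Each $U_s$ is convex. For $s>1$, let $\pi^s=e^{-U_s}/Z_s$, and let $\pi^\infty=e^{-U_0}\mathbf 1\{a\le0\}/Z_\infty$. Under $\pi^s$, the coordinate $x$ has law $\pi$, and $a$ is independent of $x$ with density proportional to $e^{a-sa_+}$. Hence $Z_s=Z_\infty s/(s-1)$.

To define the push, fix $b\ge1$ and let

$$\chi(u)=\min\{1,(b+1-|u|)_+\},\qquad\bar u=\int_0^u\chi.$$

For $0\le\varepsilon\le1/(2b+2)$, define two probability densities on $\mathbb R$,

$$\gamma_+(u)=Z^{-1}e^{\varepsilon(u-\bar u)}\gamma(u),\qquad\gamma_-(u)=(1-\varepsilon\bar u)\gamma(u).$$

Let $S_\varepsilon$ be the increasing map that carries $\gamma_+$ to $\gamma_-$.

**Algorithm 2 (one epoch).** The input is $x_0\in\mathbb R^d$. The parameters are $b$, a large integer $N$, and

$$\kappa=1000,\qquad\eta=100/N,\qquad\nu=6\kappa(b+1)\Lambda\eta\le1/2.$$

1. Draw $r_0$ from its conditional law given $x_0$ under $\pi^{2\kappa}$. Set $p_0=(x_0,r_0)$, and independently draw $v_0\sim\gamma$ in $\mathbb R^{d+1}$.
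2. For $k=1,\dots,N$:
   - Set $p_k=p_{k-1}+\eta v_{k-1}$ and $v_k=v_{k-1}-\eta\nabla U_0(p_k)$.
   - With probability $\nu$, query $V$ at $x_k$ and compute $g_k=2\kappa\mathbf 1\{a(p_k)>0\}(\nabla V(x_k),-\Lambda)$. If $g_k\ne0$, replace the component $u$ of $v_k$ along $g_k/\|g_k\|$ by $S_\varepsilon(u)$, where $\varepsilon=\eta\|g_k\|/\nu$.
3. Return $x_k$, where $k\in\{1,\dots,N-1\}$ is drawn independently with probability proportional to $N-k$.

Since $\|g_k\|\le3\kappa\Lambda$, the value of $\varepsilon$ is admissible. In the analysis, $g_k$ is defined by the same formula whether or not a query is made.

### 6.2 Theoretical Guarantees

**Lemma 3.** *Let $\bar E\ge\Lambda^2$ and $0<\xi\le10^{-3}$. There are $b=O(\sqrt{\ln(\Lambda/\xi)})$ and $N=\mathrm{poly}(d,\bar E,1/\xi)$ such that, whenever $E=\mathrm{KL}(x_0\|\pi)\le\bar E$, the output $x$ of an epoch satisfies*

$$\mathrm{KL}(x\|\pi)\le\min\{E+\xi,\ 0.7E+0.003\}.$$

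An epoch makes $1+N\nu=O(b\Lambda)$ queries in expectation, however large $N$ is.

### 6.3 Analysis

We use Talagrand's inequality $W_2^2(\cdot,\pi)\le2\,\mathrm{KL}(\cdot\|\pi)$, which holds for every 1-strongly log-concave law, including $\pi$ and $\gamma$ (Otto and Villani, 2000). Gaussian concentration gives $\mathrm{KL}(\gamma\|\pi)=\mathbb E_\gamma V+\ln\mathbb E_\gamma e^{-V}\le\Lambda^2/2$. We also need two lemmas.

**Lemma 4.** *For all $u$, we have $S_\varepsilon(u)\le u-\varepsilon/2$. Moreover, let $u$ be random, and let $u'$ equal $S_\varepsilon(u)$ with independent probability $\nu\le1/2$, and $u$ otherwise. Then*

$$\mathrm{KL}(u'\|\gamma)\le\mathrm{KL}(u\|\gamma)-\nu\varepsilon\,\mathbb Eu+2\nu e^{-b^2/2}+\nu^2.$$

*Proof.* We have $|\varepsilon\bar u|\le1/2$ and $\varepsilon\le1/4$, and $\chi$ is 1-Lipschitz. Hence

$$\frac d{du}\ln\frac{\gamma_+(u+\varepsilon/2)}{\gamma_-(u)}=\varepsilon\Big(\frac12-\chi(u+\varepsilon/2)+\frac{\chi(u)}{1-\varepsilon\bar u}\Big)\ge\varepsilon\Big(\frac12-\frac\varepsilon2-\frac13\Big)\ge0.$$

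Thus $\gamma_+$, shifted left by $\varepsilon/2$, stochastically dominates $\gamma_-$. Comparing quantiles proves the first claim.

For the second claim, consider the pair formed by $u$ and the coin. Define a reference law for this pair with density $\nu\gamma_+$ on heads and $\gamma-\nu\gamma_-$ on tails. The map to $u'$ sends this law exactly to $\gamma$. By data processing,

$$\mathrm{KL}(u'\|\gamma)-\mathrm{KL}(u\|\gamma)\le\nu\ln Z-\nu\varepsilon\,\mathbb E(u-\bar u)-(1-\nu)\,\mathbb E\ln\Big(1+\frac{\nu\varepsilon\bar u}{1-\nu}\Big).$$

Now use $\ln(1+s)\ge s-s^2$ for $|s|\le1/2$, together with $Z\le1+\mathbb E_\gamma[e^{\varepsilon u}\mathbf 1\{u>b\}]\le1+2e^{-b^2/2}$. ∎

The next inequality is a known consequence of the dynamic formulation of entropic transport (Gentil et al., 2017). We include a proof.

**Lemma 5.** *Let $X,Y\in\mathbb R^m$ have finite second moments, entropies, and mutual information. For every $s>0$,*

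$$W_2^2(X,Y)\le\mathbb E\|X-Y\|^2+s\big[m\ln(2\pi s)+2I(X;Y)-\mathsf H(X)-\mathsf H(Y)\big].$$

*Proof.* Let $X_t=(1-t)X+tY+\sqrt{st(1-t)}\,Z$, with $Z\sim\gamma$ independent. Put $A_t=(Y-X_t)/(1-t)$ and $A'_t=(X-X_t)/t$, so that $\dot X_t=(A_t-A'_t)/2$. Föllmer's entropy formula (see Lehec, 2013), applied conditionally on $X$, states that

$$
\begin{aligned}
\int_0^1\mathbb E\big\|\mathbb E[A_t\mid X,X_t]\big\|^2dt&=2s\,\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(Y\mid X)\,\big\|\,\mathcal N(X,s\,\mathrm{Id})\big)\\
&=\mathbb E\|X-Y\|^2+sm\ln(2\pi s)-2s\mathsf H(Y\mid X).
\end{aligned}
$$

The symmetric identity holds for $A'_t$. The laws of $X_t$ solve the continuity equation with velocity $\mathbb E[\dot X_t\mid X_t]$. The Benamou–Brenier inequality (Ambrosio et al., 2008, Theorem 8.3.1) therefore gives

$$W_2^2(X,Y)\le\int_0^1\mathbb E\big\|\mathbb E[\dot X_t\mid X_t]\big\|^2dt.$$

By Jensen's inequality, this is at most the average of the two Föllmer integrals. ∎

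#### 6.3.1 Proof of Lemma 3

**The joint divergence barely grows.** Let $\mathcal E(p,v)=\mathrm{KL}((p,v)\|\pi^{2\kappa}\otimes\gamma)$. Up to a constant, it equals $\mathbb EU_{2\kappa}(p)+\frac12\mathbb E\|v\|^2-\mathsf H(p,v)$, and its initial value is $E$. Write $q_k=\nabla U_0(p_k)=(x_k,\Lambda)$. Step $k$ has three parts.

- The position update preserves volume. By convexity, it raises $\mathcal E$ by at most $\eta\mathbb E\langle q_k+g_k,v_{k-1}\rangle$.
- The velocity shift preserves volume. It changes $\mathcal E$ by $-\eta\mathbb E\langle q_k,v_{k-1}\rangle+\frac{\eta^2}2\mathbb E\|q_k\|^2$.
- For the random push, apply Lemma 4 conditionally on $p_k$ and on the velocity components orthogonal to $g_k$. It raises $\mathcal E$ by at most $-\eta\mathbb E\langle g_k,v_{k-1}-\eta q_k\rangle+2\nu e^{-b^2/2}+\nu^2$.

The terms involving $v_{k-1}$ cancel. Put $L=d+\bar E$. As long as $\mathcal E(p_{k-1},v_{k-1})\le\bar E+1$, Talagrand's inequality bounds the second moments of $x_{k-1}$ and $v_{k-1}$ by $O(L)$. Consequently,

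$$\mathbb E\|q_k\|^2=O(L),\qquad\mathbb E|U_{2\kappa}(p_k)-U_{2\kappa}(p_{k-1})|=O(\eta L).\tag{6}$$

The total increase over an epoch is thus at most

$$O(\eta L)+600\kappa(b+1)\Lambda(2e^{-b^2/2}+\nu).$$

Choose first $b$ and then $N$ sufficiently large, of the orders stated in the lemma. Induction and (6) give, for all $k\ge1$,

$$\mathcal E(p_k,v_k)\le E+\xi,\qquad\mathcal E(p_k,v_{k-1})\le E+\xi.\tag{7}$$

Data processing and convexity of KL now prove the first bound of the lemma. These estimates also show that all moments and entropies below are finite.

**A second difference inequality.** Let $Y_k$ be the image of $p_k$ under the optimal transport map to $\pi^\infty$. Put $w_k=\frac12\mathbb E\|p_k-Y_k\|^2$, $\mathsf H_k=\mathsf H(p_k)$, and $\mathsf H_\infty=\mathsf H(\pi^\infty)$. Define

$$
\begin{aligned}
\mathcal D(v\mid p)&=\tfrac12\mathbb E\|v\|^2+\tfrac{d+1}2\ln(2\pi)-\mathsf H(v\mid p),\\
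\mathcal F_k&=\mathbb EU_\kappa(p_k)-\mathsf H_k+\ln Z_\infty=\mathrm{KL}(p_k\|\pi^\kappa)-\ln\tfrac\kappa{\kappa-1}.
\end{aligned}
$$

The chain rule gives $\mathcal E(p_k,v)=\mathrm{KL}(p_k\|\pi^{2\kappa})+\mathcal D(v\mid p_k)\ge\mathcal F_k+\mathcal D(v\mid p_k)$. By (7), both $\mathcal D(v_k\mid p_k)$ and $\mathcal D(v_{k-1}\mid p_k)$ are at most $E+\xi-\mathcal F_k$.

For $1\le k<N$, apply Lemma 5 with $s=\eta^2$ to $(p_{k+1},Y_k)$, using

$$I(p_{k+1};Y_k)\le I(p_{k+1};p_k)=\mathsf H_{k+1}-\mathsf H(v_k\mid p_k)-(d+1)\ln\eta.$$

Do the same for $(p_{k-1},Y_k)$, where $p_{k-1}=p_k-\eta v_{k-1}$. We obtain

$$
\begin{aligned}
w_{k+1}&\le w_k+\eta\,\mathbb E\langle v_k,p_k-Y_k\rangle+\eta^2\big[\mathcal D(v_k\mid p_k)+\tfrac12(\mathsf H_{k+1}-\mathsf H_\infty)\big],\\
w_{k-1}&\le w_k-\eta\,\mathbb E\langle v_{k-1},p_k-Y_k\rangle+\eta^2\big[\mathcal D(v_{k-1}\mid p_k)+\tfrac12(\mathsf H_{k-1}-\mathsf H_\infty)\big].
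\end{aligned}\tag{8}
$$

Since $a(Y_k)\le0$, convexity gives $\langle g_k,p_k-Y_k\rangle\ge2\kappa\,a(p_k)_+\ge0$. By Lemma 4, each push moves the velocity by at least $\varepsilon/2$ in the direction $-g_k$. Using $\nu\varepsilon=\eta\|g_k\|$ and convexity of $U_0$, we get

$$\mathbb E\langle v_k-v_{k-1},p_k-Y_k\rangle\le-\eta\,\mathbb E[U_\kappa(p_k)-U_0(Y_k)]=-\eta(\mathcal F_k+\mathsf H_k-\mathsf H_\infty).$$

Set $\tilde w_k=w_k-\eta^2\mathsf H_k/2$. Adding the two lines of (8) now yields

$$\tilde w_{k+1}-2\tilde w_k+\tilde w_{k-1}\le\eta^2(2E+2\xi-3\mathcal F_k).\tag{9}$$

**Summation.** Multiply (9) by $N-k$ and sum over $k$:

$$\eta^2\sum_{k=1}^{N-1}(N-k)(3\mathcal F_k-2E-2\xi)\le\tilde w_0-\tilde w_N+N(\tilde w_1-\tilde w_0).\tag{10}$$

Since $v_0$ is centered and independent of $p_0$, we have $w_1\le w_0+\eta^2(d+1)/2$ and $\mathsf H_1\ge\mathsf H_0$. By (6), $\mathsf H_N-\mathsf H_0\le E+\mathbb E[U_{2\kappa}(p_N)-U_{2\kappa}(p_0)]=O(L)$. Also $w_N\ge0$. For large enough $N$, the right side of (10) is therefore at most $w_0+1$.

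To bound $w_0$, couple $x_0$ optimally with $x^*\sim\pi$, and draw the two values of $a$ independently. Each has second moment at most 2. Since $r=(V(x)-a)/\Lambda$,

$$2w_0\le3\,\mathbb E\|x_0-x^*\|^2+16\le6E+16.$$

The weights $\eta^2(N-k)$ in (10) sum to at least $2500$. By convexity of KL and data processing, the output satisfies

$$\mathrm{KL}(x\|\pi)\le\frac{2(E+\xi)}3+\frac{3E+9}{7500}+\ln\frac{1000}{999}\le0.7E+0.003.\qquad∎$$

#### 6.3.2 Proof of Theorem 1

Let $\bar E=\Lambda^2+4/\zeta$. Choose $j=O(\ln\bar E)$ with $0.7^j\bar E\le0.01$, and set $\xi=\min\{10^{-3},\zeta^2/(8j)\}$. Let $\mathcal M$ be the Markov kernel of $j$ epochs. Lemma 3 and Pinsker's inequality give two facts.

- If $\mathrm{KL}(\mu\|\pi)\le\bar E$, then $\mathrm{KL}(\mu\mathcal M\|\pi)\le0.02$, and so $\mathrm{TV}(\mu\mathcal M,\pi)\le0.1$.
- We have $\mathrm{TV}(\pi\mathcal M,\pi)\le\sqrt{j\xi/2}\le\zeta/4$.

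Start from $\gamma$ and apply $\mathcal M$ repeatedly. After the first application, the current law $\mu$ always satisfies $\mathrm{KL}(\mu\|\pi)\le0.02$. Put $\Delta=\mathrm{TV}(\mu,\pi)$.

If $\Delta\ge\zeta/2$, write $\mu-\pi=\Delta(\mu_+-\mu_-)$ with probability measures $\mu_+\le\mu/\Delta$ and $\mu_-\le\pi/\Delta$. Since $\int(\ln\frac{d\mu}{d\pi})_+d\mu\le0.02+1/e$,

$$\mathrm{KL}(\mu_\pm\|\pi)\le\ln(1/\Delta)+1/\Delta\le\bar E.$$

The first fact then gives $\mathrm{TV}(\mu\mathcal M,\pi\mathcal M)\le0.2\Delta$. If $\Delta<\zeta/2$, this distance is at most $\zeta/2$ by data processing. In either case,

$$\mathrm{TV}(\mu\mathcal M,\pi)\le\max\{0.2\Delta,\zeta/2\}+\zeta/4.$$

After $O(\ln(1/\zeta))$ applications, the distance is at most $3\zeta/4$.

In total there are $O(\ln^2(2\Lambda/\zeta))$ epochs, and $b=O(\sqrt{\ln(2\Lambda/\zeta)})$. Apart from one query per epoch, the number of queries is binomial. By a Chernoff bound, stopping after $O(\Lambda\ln^3(2\Lambda/\zeta))$ queries changes the output with probability at most $\zeta/4$. ∎

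## 7 Conclusion and Future Work

We have shown that a large projection-free network of small diameter can improve polynomially on the $T^{3/4}$ regret of D-BOCG exactly when it communicates polynomially more than $\max\{\sqrt T,\sqrt d\}$ times. Below this threshold, even $\sqrt T$ projections do not help.

Several questions remain open. First, for $C>\max\{\sqrt d,T/\sqrt d\}$, the two sides of (1) differ, so the exact rate beyond the threshold is unknown. Second, Corollary 1 uses $n\ge C$ learners, because each learner contributes only one vertex per phase. Reusing its other oracle answers may reduce this number. Third, the sampler saves oracle calls but has large constants and a polynomial number of arithmetic steps, and we do not claim that it is practical.
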